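# The Symmetrical FastICA Algorithm Under Small Perturbations: Global Convergence in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FastICA algorithm with symmetrical orthogonalization estimates all independent components at once. With the kurtosis nonlinearity it converges cubically near a solution, but the time needed to get there has been analyzed only for two sources. This paper bounds that time for any number $n$ of sources. If the update is subjected to small random perturbations, then from every initial matrix the algorithm reaches the region of cubic convergence in an expected number of steps polynomial in $n$ and in the ratio of the largest to the smallest absolute kurtosis. The kurtoses may have arbitrary signs. The perturbation consists of noise of arbitrarily small size $\sigma$ and an occasional small rank-one term. For a bounded kurtosis ratio, the bound is $O(n^5\log^4(1/\sigma))$. The result also holds for a fixed sample of polynomial size.**

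***Index Terms*—FastICA, global convergence, independent component analysis (ICA), iteration complexity, saddle points.**

## I. Introduction: FastICA and Its Global Speed

FastICA [9] is a standard method of independent component analysis (ICA). One observes $x=As$, where $A$ is an unknown invertible matrix and $s=(s_1,\dots,s_n)^T$, $n\ge2$, has independent elements of zero mean and unit variance. Whitening reduces the model to

$$z=Bs \tag{1}$$

with $B$ orthogonal. The task is to find an orthogonal $W$ such that $WB$ is a signed permutation matrix. We assume that the kurtoses $\kappa_j=\mathrm E\{s_j^4\}-3$ are finite and nonzero, and put

$$\kappa_{\max}=\max_j|\kappa_j|,\qquad \rho=\kappa_{\max}/\min_j|\kappa_j|.$$

Write $\circ$ for entrywise products and powers. The symmetrical algorithm with the kurtosis nonlinearity repeats the two steps

$$\bar W=\mathrm E\{(Wz)^{\circ3}z^T\}-3W, \tag{2}$$

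$$W\leftarrow(\bar W\bar W^T)^{-1/2}\bar W. \tag{3}$$

For a single row, the iteration can be solved explicitly, and convergence is global and cubic [9]. Polynomial guarantees are available for methods that extract one component at a time [1], [3]. Oja and Yuan [13] asked whether the rotation (3), which couples all rows, spoils the speed of the one-unit algorithm. They showed that locally it does not, and they determined the global behavior for $n=2$. Further local results are in [15] and [17]. Stalling near saddle points is observed in practice and motivated the test proposed in [16].

Some qualitative global facts are also known. Fixed-point iterations increase a convex cost function monotonically [7], [14]. For equal positive kurtoses, (2)–(3) is the deterministic iteration of Zhai *et al.* [18], who proved global convergence for $n=2$ and conjectured it in general. Boumal [4] and, independently, D. Jin [12] proved that $\sum u_{ij}^4$ has a direction of positive curvature at every stationary point on the orthogonal group other than the signed permutations. We know of no bound on the number of steps of (2)–(3) for general $n$, with or without perturbations.

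There are three obstacles to such a bound.

1. With kurtoses of both signs, some rows seek maxima of the usual cost function and others seek minima.
2. There are many unstable fixed points. Instability alone gives no useful time bound, since gradient descent can spend exponential time passing such points [6].
3. The known remedies [5], [8], [10] rely on short steps and on a smooth iteration. FastICA has no step size, and (3) is discontinuous where $\bar W$ is singular.

We overcome these obstacles and prove that, under small random perturbations of $\bar W$, the algorithm separates all sources in polynomial time from every initial matrix. Some perturbation is necessary for such a statement, because the initial matrix could be a nonseparating fixed point. No deflation, restart, step size, or knowledge of the signs is used.

Section II states the result, removes the signs, and treats the local phase. Section III bounds the gain of a potential function in one step. Section IV shows that the iteration cannot stall for long away from a solution. Section V completes the proof and treats finite samples, and Section VI concludes.

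## II. The Perturbed Algorithm for the Kurtosis Cost Function

### A. Perturbations and the Main Result

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{sv}(\cdot)$ for the smallest singular value. The perturbed update is

$$\bar W_t=\kappa_{\max}^{-1}\big[\mathrm E\{(W_tz)^{\circ3}z^T\}-3W_t\big]+\mathcal E(W_t)+\sigma G_t. \tag{4}$$

The factor $\kappa_{\max}^{-1}$ only fixes the units, since (3) is scale invariant. The entries of $G_0,G_1,\dots$ are independent and uniform on $[-1,1]$. The fixed map $\mathcal E$ represents estimation error and is zero for the ideal algorithm. On orthogonal matrices it is assumed to satisfy

$$\|\mathcal E(W)\|\le\eta/2,\qquad \|\mathcal E(W)-\mathcal E(W')\|\le\eta\|W-W'\|. \tag{5}$$

Let $L=\ln(1/\sigma)$ and let $\gamma>0$ be a small threshold. One of the following two rules is applied to $\bar W_t$, with fresh randomness at each step. Then $W_{t+1}$ is computed by (3), which is almost surely well defined.

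*Rule A:* If $\operatorname{sv}(\bar W_t)<\gamma$, then with probability $1/2$ reverse the sign of the smallest term in the singular value decomposition of $\bar W_t$.

*Rule B:* With probability $q=\rho n^2\gamma^2L^{-3}$, add $2\gamma gh^T$ to $\bar W_t$, where $g$ and $h$ are independent and uniform on $\{-1,1\}^n$.

Rule A acts only when (3) is ill conditioned. Rule B does not look at the state, so the algorithm is then (2)–(3) with small, independent, identically distributed additive noise.

*Assumption 1:* With $c$ a sufficiently small absolute constant, $0<\sigma\le c$ and

$$\gamma\le c\rho^{-3}n^{-2},\qquad 2n\sigma\le\eta\le c\gamma^{3/2}L^{-2}. \tag{6}$$

For Rule B, in addition,

$$\gamma\le c\rho^{-3}n^{-3}L^{-1},\qquad \eta\le c\gamma^2n^{-1/2}L^{-3}. \tag{7}$$

Let $d(U)$ be the Frobenius distance from $U$ to the set of signed permutation matrices. Define

$$d_t=d(W_tB),\qquad d_*=\frac1{4\sqrt\rho},\qquad \tau=\min\{t:d_t\le d_*\}.$$

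**Theorem 1:** There is an absolute constant $C$ such that, under Assumption 1, the following holds for either rule and every orthogonal $W_0$. With $\bar\tau=\lceil Cn\gamma^{-2}L^4\rceil$,

$$\mathrm E\{\tau\}\le\bar\tau,\qquad \mathrm P(\tau>2k\bar\tau)\le2^{-k}\quad(k=1,2,\dots). \tag{8}$$

For all $t\ge\tau$, we have $d_t\le d_*$ and

$$d_{t+1}\le3\rho\,(d_t^3+e_t), \tag{9}$$

where $e_t$ is the norm of the total perturbation at step $t$. For these $t$, $e_t\le\eta$ under Rule A, and $e_t\le\eta+2n\gamma$ under Rule B.

With the largest admissible $\gamma$, the bound is $O(\rho^6n^5L^4)$ for Rule A and $O(\rho^6n^7L^6)$ for Rule B. For the ideal algorithm one may take $\eta=2n\sigma$. Every $\sigma$ below an inverse polynomial in $n$ and $\rho$ is then admissible, so even exponentially small $\sigma$ gives polynomial time. If the perturbations of the ideal algorithm are switched off after time $\tau$, Lemma 1 below gives cubic convergence to an exact solution.

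### B. Removing the Signs of the Kurtoses

For orthogonal $U$, it is known [9], [13, (28)] that

$$\mathrm E\{(Us)^{\circ3}s^T\}-3U=U^{\circ3}\operatorname{diag}(\kappa_1,\dots,\kappa_n).$$

Let $S=\operatorname{diag}(\operatorname{sign}\kappa_j)$ and $k_j=|\kappa_j|/\kappa_{\max}\in[1/\rho,1]$. Define

$$U_t=W_tBS^t,\qquad X(U)=(k_ju_{ij}^3),\qquad P(U)=(k_ju_{ij}^2).$$

Then $d(U_t)=d_t$. Cubing commutes with sign changes of columns, so multiplying (4) from the right by $BS^{t+1}$ gives

$$Y_t:=\bar W_tBS^{t+1}=X(U_t)+R_t,\qquad R_t=\mathcal E_t(U_t)+\sigma G_tBS^{t+1}. \tag{10}$$

The maps $\mathcal E_t$ are deterministic and satisfy (5). Hence $\|R_t\|\le\eta$.

Step (3) commutes with right multiplication by an orthogonal matrix. Therefore $U_{t+1}$ is the orthogonal polar factor of $Y_t+Z_t$, where $Z_t$ is the change made by the rule. Equivalently, $U_{t+1}$ maximizes $\langle Y_t+Z_t,\cdot\rangle$ over the orthogonal matrices. The matrix $Z_t$ has rank at most one. Its norm is at most $2\gamma$ under Rule A and at most $2n\gamma$ under Rule B.

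Only positive weights $k_j$ remain in $X$. We also note that $\|X(U)\|_2\le1$, because all absolute row and column sums of $X(U)$ are at most one.

### C. The Region of Cubic Convergence

The next lemma is a quantitative form of the local result of [13].

*Lemma 1:* Let $U$ be orthogonal and $\Pi$ a signed permutation matrix with $d=\|U-\Pi\|\le d_*$. Let $Y=X(U)+R$ with $\|R\|\le\rho^{-3/2}/20$. Then $\operatorname{sv}(Y)\ge1/(2\rho)$, and the polar factor $Q$ of $Y$ satisfies

$$\|Q-\Pi\|\le3\rho(d^3+\|R\|)\le d_*.$$

*Proof:* Multiplying from the left by $\Pi^T$, we may assume $\Pi=I$. Since $d^2=2\sum_j(1-u_{jj})$, every $u_{jj}\ge31/32$. So the diagonal part $\Lambda$ of $X(U)$ has diagonal entries at least $0.9/\rho$. Also $\|Y-\Lambda\|\le d^3+\|R\|$, which gives the bound on $\operatorname{sv}(Y)$. By the maximizing property of $Q$,

$$0\le\langle Y,Q-I\rangle\le-\frac{0.45}{\rho}\|Q-I\|^2+(d^3+\|R\|)\|Q-I\|.$$

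This yields the first inequality. The second follows from $3\rho d^3\le3d_*/16$ and $3\rho\|R\|\le3d_*/5$. ∎

## III. Ascent Analysis

### A. A Potential Function

Define

$$F(U)=\frac14\sum_{i,j}k_ju_{ij}^4.$$

On orthogonal matrices, $0\le F\le n/4$. The function $F$ is convex and has gradient $X$. We use the convexity argument of [7] and [14], keeping its remainder. Exactly,

$$F(V)-F(U)=\langle X(U),V-U\rangle+D(V,U), \tag{11}$$

$$D(V,U)=\frac14\sum_{i,j}k_j(v_{ij}-u_{ij})^2(v_{ij}^2+2u_{ij}v_{ij}+3u_{ij}^2).$$

*Lemma 2:* For orthogonal $U$ and $V$,

$$D(V,U)\ge\max\left\{\frac{\|P(V)-P(U)\|^2}{4},\ \frac{\|X(V)-X(U)\|^2}{18},\ \frac{\|V-U\|^4}{12\rho n^2}\right\}. \tag{12}$$

*Proof:* The form $v^2+2uv+3u^2$ dominates each of

$$(u+v)^2,\qquad \tfrac23(u^2+uv+v^2),\qquad \tfrac13(v-u)^2.$$

The first bound follows from the first of these and $k_j\ge k_j^2$. For the second, use also $v^3-u^3=(v-u)(u^2+uv+v^2)$ and $u^2+uv+v^2\le3$. For the third, use $k_j\ge1/\rho$ and the Cauchy–Schwarz inequality over the $n^2$ entries. ∎

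### B. The Gain in One Step

For the rest of the proof, fix

$$T=\lceil100L\rceil,\qquad \delta=10^{-5}/T,\qquad \varepsilon=\delta^2\gamma^2/T=10^{-10}\gamma^2T^{-3}.$$

For small $c$, (6) implies

$$\eta\le\delta\gamma,\qquad 2\sqrt n\,\eta\le\gamma,\qquad \eta^2/\gamma\le\varepsilon/(8T),\qquad n\sigma\le1/2. \tag{13}$$

Call step $t$ *regular* if $\operatorname{sv}(Y_t)\ge\gamma$ and $Z_t=0$. In a regular step,

$$Y_t=U_{t+1}N_t,\qquad N_t=(Y_t^TY_t)^{1/2}\succeq\gamma I.$$

With $\Delta_t=U_{t+1}-U_t$, define the *progress* of step $t$ by

$$a_t=\begin{cases}\frac14\|\Delta_tN_t^{1/2}\|^2+D(U_{t+1},U_t),&\text{if the step is regular},\\ \varepsilon,&\text{otherwise.}\end{cases}$$

The next lemma shows that progress is reflected in $F$. In particular, the discontinuity of (3) is helpful: near a singular matrix, a tiny perturbation causes a large move, and a large move increases $F$.

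*Lemma 3:* Conditionally on the past and on $G_t$,

$$\mathrm E\{F(U_{t+1})-F(U_t)-a_t\}\ge-\varepsilon/(4T).$$

*Proof:* In a regular step, orthogonality gives $\langle Y_t,\Delta_t\rangle=\frac12\|\Delta_tN_t^{1/2}\|^2$. Moreover,

$$|\langle R_t,\Delta_t\rangle|\le\frac{\eta^2}\gamma+\frac\gamma4\|\Delta_t\|^2\le\frac{\eta^2}\gamma+\frac14\|\Delta_tN_t^{1/2}\|^2.$$

By (11) and (13),

$$F(U_{t+1})-F(U_t)\ge a_t-\varepsilon/(8T). \tag{14}$$

In every step, $\langle Y_t+Z_t,\Delta_t\rangle\ge0$, $\|\Delta_t\|\le2\sqrt n$, and $\|\Delta_t\|_2\le2$. Since $Z_t$ has rank at most one, (11) and (12) give

$$F(U_{t+1})-F(U_t)\ge\frac{\|\Delta_t\|^4}{12\rho n^2}-2\sqrt n\,\eta-2\|Z_t\|. \tag{15}$$

For Rule B we will also use $qn\gamma\le c\gamma^2L^{-4}$, which follows from (7).

*Case 1: $\operatorname{sv}(Y_t)\ge\gamma$.* Under Rule A, (14) applies. Under Rule B, it applies with probability $1-q$. With probability $q$, (15) gives $F(U_{t+1})-F(U_t)-a_t\ge-6n\gamma$. The claim follows because $6qn\gamma\le\varepsilon/(8T)$ for small $c$.

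*Case 2: $\operatorname{sv}(Y_t)<\gamma$, Rule A.* The two possible values of $U_{t+1}$ are at distance 2 from each other. At least one of them has $\|\Delta_t\|\ge1$. By (15) and (6), the expected gain is at least

$$\frac1{24\rho n^2}-5\gamma\ge\varepsilon=a_t.$$

*Case 3: $\operatorname{sv}(Y_t)<\gamma$, Rule B.* Almost surely $\bar W_t$ is invertible, and

$$\det(\bar W_t+2\gamma gh^T)=(1+2\gamma\xi)\det\bar W_t,\qquad \xi=h^T\bar W_t^{-1}g.$$

The variable $\xi$ is symmetric, and $\mathrm E\{\xi^2\}=\|\bar W_t^{-1}\|^2>\gamma^{-2}$. Applying the fourth-moment Khintchine inequality in $h$ and then in $g$ gives $\mathrm E\{\xi^4\}\le9(\mathrm E\{\xi^2\})^2$. By the Paley–Zygmund inequality, $|\xi|>1/(2\gamma)$ with probability at least $1/16$. So the rank-one term, when added, changes the sign of the determinant with probability at least $1/32$.

Orthogonal matrices with opposite determinants are at distance at least 2. Thus either the step with $Z_t=0$ has $\|\Delta_t\|\ge1$, or every sign-changing step does. In both cases $\mathrm P(\|\Delta_t\|\ge1)\ge q/32$. By (15) and (7), the expected gain is at least

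$$\frac q{384\rho n^2}-2\sqrt n\,\eta-4qn\gamma\ge\Big(\frac1{384}-6c\Big)\frac{\gamma^2}{L^3}\ge\varepsilon=a_t.\qquad∎$$

## IV. Instability Analysis Away From the Separating Matrices

### A. An Expanding Direction

Given an orthogonal $U$ and a symmetric $N$, define two symmetric bilinear forms on the skew-symmetric matrices:

$$w(\Theta,\Omega)=\langle U\Theta,\,3P(U)\circ(U\Omega)\rangle,\qquad \ell(\Theta,\Omega)=\langle\Theta,\Omega N\rangle. \tag{16}$$

We abbreviate $w(\Omega,\Omega)$ to $w(\Omega)$, and likewise for $\ell$. Near a fixed point, $w$ describes the stretching caused by the update, and $\ell$ describes the shrinking caused by the normalization.

The rank-two direction used below, based at a largest entry, is due to D. Jin [12], who evaluated the Hessian along it at exact stationary points with equal weights. We adapt that computation to unequal weights and approximate fixed points, and bound the ratio of the two forms.

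*Lemma 4:* Let $U$ be orthogonal with $d(U)>d_*$, and let $N$ be symmetric with $\|X(U)-UN\|\le\zeta$. Then there is a skew-symmetric $\Omega$, depending only on $U$ and the weights, such that

$$\ell(\Omega)\le\tfrac23w(\Omega)+4\zeta,\qquad w(\Omega)\ge2^{-10}\rho^{-3}n^{-2}.$$

*Proof:* Put $\beta=1/(32\rho n)$, and call an entry *settled* if its square exceeds $1-\beta$. Each row and each column has at most one settled entry. If every row had one, these entries would define a signed permutation matrix $\Pi$ with $\|U-\Pi\|^2\le2n\beta=d_*^2$. Hence some row has none.

Among the unsettled entries, choose $(i,j)$ to maximize $k_ju_{ij}^2$, and let $m$ be the maximum. A row without a settled entry shows that $m\ge1/(\rho n)>\beta$. An entry that shares a row or column with a different, settled entry has square less than $\beta$. Therefore row $i$ and column $j$ contain no settled entry, and all entries of $P(U)$ in them are at most $m$.

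Write $u=u_{ij}$ and $p=u^2$. It follows that

$$b:=\sum_{j'\ne j}k_{j'}u_{ij'}^4+\sum_{i'\ne i}k_ju_{i'j}^4\le2m(1-p). \tag{17}$$

Let $e_i,e_j$ be coordinate vectors, $r=U^Te_i$, and $\Omega=re_j^T-e_jr^T$. The entries of $U\Omega$ at $(i,j)$, $(i,j')$, and $(i',j)$ are $1-p$, $-uu_{ij'}$, and $-uu_{i'j}$, respectively. Dropping all other terms of $w(\Omega)$ and using (17), we get

$$w(\Omega)\ge3m(1-p)^2+3pb\ge\tfrac32(1-p)b+3pb\ge\tfrac32b. \tag{18}$$

If $p\le1/2$, then $3m(1-p)^2\ge3/(4\rho n)$. If $p>1/2$, then $m\ge1/(2\rho)$ and $1-p\ge\beta$. In both cases $w(\Omega)\ge\beta^2/\rho$, which is the second claim.

Since $N$ is symmetric,

$$\ell(\Omega)=e_j^TNe_j+r^TNr-2u\,r^TNe_j.$$

Replacing $N$ by $U^TX(U)$ changes the right side by at most $4\zeta$ and turns it into

$$\sum_{i'}k_ju_{i'j}^4+\sum_{j'}k_{j'}u_{ij'}^4-2k_jp^2=b.$$

So $\ell(\Omega)\le b+4\zeta$, and (18) gives the first claim. ∎

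*Remark:* At a fixed point of the unperturbed iteration for $U$, we have $X(U)=UN$ with $N\succ0$. The derivative $J$ of the iteration satisfies $\ell(\Theta,J\Omega)=w(\Theta,\Omega)$. By Lemmas 1 and 4, $J$ has an eigenvalue of at least $3/2$ at every nonseparating fixed point, whatever the dimension and the kurtoses.

### B. Growth in a Perturbed Linear Recursion

The form $\ell$ can be badly conditioned, so we work with the implicit recursion and do not invert it. Let $H$ be a self-adjoint operator of norm at most one on a Euclidean space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. For $x\neq0$, write $\phi(x)=(x,Hx)/|x|^2$.

*Lemma 5:* Suppose that $x\ne0$, $\phi(x)\ge1/10$, $0\le\theta\le10^{-3}$, and

$$|(I-H)y-(I+H)x|\le\theta(|x|+|y|).$$

Then $|y|^2\ge1.05|x|^2$ and $\phi(y)\ge\min\{\phi(x),1/2\}-48\theta$.

*Proof:* Let $v=x+y$ and $e=y-x-Hv$, so that $|e|\le\theta(|x|+|y|)$. With $x_0=\frac12(I-H)v$ and $y_0=\frac12(I+H)v$, we have

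$$x=x_0-e/2,\qquad y=y_0+e/2.$$

Hence $|e|\le\theta(2|v|+|e|)$, and so $|e|\le4\theta|v|$. In particular $v\ne0$, and we scale so that $|v|=1$.

Let $\mu=\phi(v)$. On $[-1,1]$, the function $(1-\lambda)^2$ decreases and $(1+\lambda)^2$ increases. Chebyshev's sum inequality in an eigenbasis of $H$ therefore gives $\phi(x_0)\le\mu$ if $x_0\ne0$, and $\phi(y_0)\ge\mu$ if $y_0\ne0$. We also use the elementary bound $|\phi(f)-\phi(f')|\le4|f-f'|/|f|$ for nonzero $f,f'$.

If $\mu\le1/2$, then $|x_0|\ge(x_0,v)\ge1/4$, so $\phi(x)\le\mu+32\theta$. In all cases, then,

$$\mu\ge\min\{\phi(x),1/2\}-32\theta>0.$$

It follows that $|y_0|\ge(y_0,v)\ge1/2$ and $\phi(y)\ge\mu-16\theta$. This is the second claim. Finally,

$$|y|^2-|x|^2=\mu+(v,e)\ge\tfrac1{10}-36\theta\ge0.05(1+2\theta)^2\ge0.05|x|^2.\qquad∎$$

### C. The Iteration Does Not Stall

We compare two runs whose noise differs along an expanding direction, as C. Jin *et al.* [10] did for gradient descent. The principle that a run with little gain stays localized is from [11].

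*Lemma 6:* Condition on the past up to a time $t_0$ with $d(U_{t_0})>d_*$. Then

$$\mathrm P\big(a_{t_0}+\dots+a_{t_0+T-1}<\varepsilon\big)\le n\sigma.$$

*Proof:* We write the proof for $t_0=0$. For other $t_0$, only the deterministic maps $\mathcal E_t$ and the orthogonal factors in (10) change.

Call a sequence $(G_0,\dots,G_{T-1})$ *quiet* if the run that it generates with all $Z_t=0$ consists of regular steps and has total progress less than $\varepsilon$. A step that is not regular has progress $\varepsilon$, so it suffices to bound the probability of quiet sequences. We may assume that at least one exists.

*1) Localization.* Put $N=(X(U_0)^TX(U_0))^{1/2}$. In a quiet run, $\|\Delta_t\|^2\le4a_t/\gamma$. By this bound, Lemma 2, and the Cauchy–Schwarz inequality, for $0\le t\le T$,

$$\|U_t-U_0\|\le2\delta\sqrt\gamma,\quad \|P(U_t)-P(U_0)\|\le2\delta\gamma,\quad \|X(U_t)-X(U_0)\|\le5\delta\gamma. \tag{19}$$

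The Araki–Yamagami inequality [2] states that, for square matrices $A_1,A_2$,

$$\|(A_1^TA_1)^{1/2}-(A_2^TA_2)^{1/2}\|\le\sqrt2\,\|A_1-A_2\|.$$

With $\eta\le\delta\gamma$, we obtain for $t<T$

$$\|Y_t-X(U_0)\|\le6\delta\gamma,\qquad \|N_t-N\|\le9\delta\gamma. \tag{20}$$

In particular $N\succeq(\gamma/2)I$. Next,

$$X(U_0)-U_0N=-R_0+\Delta_0N_0+U_0(N_0-N).$$

Since $\|N_0\|_2\le2$, we have $\|\Delta_0N_0\|\le\sqrt{8\varepsilon}\le3\delta\gamma$. Hence $\|X(U_0)-U_0N\|\le13\delta\gamma\le\gamma$.

*2) The direction.* Form $w$ and $\ell$ from $U_0$ and $N$ as in (16). They do not depend on the noise. On skew-symmetric matrices, define an inner product and a self-adjoint operator by

$$(\Theta,\Omega)=w(\Theta,\Omega)+\ell(\Theta,\Omega),\qquad (\Theta,H\Omega)=w(\Theta,\Omega)-\ell(\Theta,\Omega).$$

Both forms are nonnegative, so $H$ has norm at most one. Also

$$(\gamma/2)\|\Omega\|^2\le|\Omega|^2\le4\|\Omega\|^2. \tag{21}$$

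For small $c$, Lemma 4 with $\zeta=\gamma$ gives a nonzero $\Omega_*$ with $\ell(\Omega_*)\le\frac34w(\Omega_*)$. Thus $\phi(\Omega_*)\ge1/7$. Scale it so that $|\Omega_*|=1$, and put

$$V=3P(U_0)\circ(U_0\Omega_*).$$

Then $0<\|V\|^2\le3w(\Omega_*)\le3$.

*3) Two quiet runs.* Take two quiet sequences with the same $G_1,\dots,G_{T-1}$, and mark the second run with a tilde. Suppose that $Y_0-\tilde Y_0=\lambda V$ with $\lambda\ne0$. Let $\hat U_t$ and $\hat Y_t$ denote the averages over the two runs. By (19), $\|\hat U_t^{-1}\|_2\le2$. Define

$$\Omega_0=\lambda\Omega_*,\qquad \Omega_t=\hat U_t^{-1}(U_t-\tilde U_t)\quad(1\le t\le T).$$

For $t\ge1$, $\Omega_t=2(Q+I)^{-1}(Q-I)$ with $Q=\tilde U_t^TU_t$ orthogonal. So $\Omega_t$ is skew-symmetric.

The matrix

$$N_t-\tilde N_t=(U_{t+1}-\tilde U_{t+1})^T\hat Y_t+\hat U_{t+1}^T(Y_t-\tilde Y_t)$$

is symmetric. Pairing it with any skew-symmetric $\Theta$ gives the exact identity

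$$\langle\Theta,\Omega_{t+1}\hat U_{t+1}^T\hat Y_t\rangle=\langle\hat U_{t+1}\Theta,\,Y_t-\tilde Y_t\rangle. \tag{22}$$

On the left side,

$$\hat U_{t+1}^T\hat Y_t=\tfrac12(N_t+\tilde N_t)-\tfrac14(U_{t+1}-\tilde U_{t+1})^T(Y_t-\tilde Y_t).$$

By (19) and (20), this matrix is within $10\delta\gamma$ of $N$. By (21), the left side of (22) differs from $\ell(\Theta,\Omega_{t+1})$ by at most $20\delta|\Theta||\Omega_{t+1}|$.

On the right side, for $t\ge1$,

$$Y_t-\tilde Y_t=\Gamma_t\circ(\hat U_t\Omega_t)+\mathcal E_t(U_t)-\mathcal E_t(\tilde U_t).$$

If $u,\tilde u$ are the $(i,j)$ entries of $U_t,\tilde U_t$, the corresponding entry of $\Gamma_t$ is

$$k_j(u^2+u\tilde u+\tilde u^2)=\tfrac32k_j(u^2+\tilde u^2)-\tfrac12k_j(u-\tilde u)^2.$$

By (19), it is within $7\delta\gamma$ of the entry of $3P(U_0)$. By (5), (13), and (21), the right side of (22) is therefore within $16\delta|\Theta||\Omega_t|$ of

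$$\langle\hat U_{t+1}\Theta,\,3P(U_0)\circ(\hat U_t\Omega_t)\rangle. \tag{23}$$

Consider the seminorm given by $\|A_1\|_P^2=\langle A_1,3P(U_0)\circ A_1\rangle\le3\|A_1\|^2$. For every skew-symmetric $\Theta$ and every $t\le T$, (19) and (21) give

$$\|U_0\Theta\|_P\le|\Theta|,\qquad \|(\hat U_t-U_0)\Theta\|_P\le5\delta|\Theta|.$$

By the Cauchy–Schwarz inequality, (23) is within $11\delta|\Theta||\Omega_t|$ of $w(\Theta,\Omega_t)$. For $t=0$, we have $Y_0-\tilde Y_0=3P(U_0)\circ(U_0\Omega_0)$ exactly, so the same estimate applies directly to the right side of (22).

Collecting these errors, for $0\le t<T$ and all skew-symmetric $\Theta$,

$$|\ell(\Theta,\Omega_{t+1})-w(\Theta,\Omega_t)|\le27\delta|\Theta|\,(|\Omega_t|+|\Omega_{t+1}|).$$

The operators $I-H$ and $I+H$ represent $2\ell$ and $2w$. Thus $\Omega_t,\Omega_{t+1}$ satisfy the recursion of Lemma 5 with $\theta=54\delta$. Since $48\theta T<1/7-1/10$, induction gives $\phi(\Omega_t)\ge1/7-48\theta t\ge1/10$ and

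$$|\Omega_T|\ge1.05^{T/2}|\lambda|\ge\sigma^{-2}|\lambda|.$$

On the other hand, $|\Omega_T|\le1$ by (19) and (21). Therefore $|\lambda|\le\sigma^2$, and

$$\|G_0-\tilde G_0\|=|\lambda|\,\|V\|/\sigma\le2\sigma.$$

*4) Volume.* Fix $G_1,\dots,G_{T-1}$. We have shown that the set of $G_0$ completing a quiet sequence meets every line parallel to one fixed unit vector $v\in\mathbb R^{n^2}$ in a set of diameter at most $2\sigma$. The projection of $[-1,1]^{n^2}$ onto $v^\perp$ has volume $2^{n^2-1}\sum_i|v_i|\le2^{n^2-1}n$. By Fubini's theorem, the set has probability at most $n\sigma$. Averaging over $G_1,\dots,G_{T-1}$ finishes the proof. ∎

## V. Global Analysis for $n$ Mixtures, $n$ Sources

### A. Proof of Theorem 1

Divide time into consecutive windows of $T$ steps. Suppose that $d_{kT}>d_*$. By Lemma 6 and (13), the expected progress in the window starting at $kT$ is at least $\varepsilon/2$. Summing Lemma 3 over the window gives

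$$\mathrm E\{F(U_{(k+1)T})-F(U_{kT})\mid\text{past}\}\ge\varepsilon/4.$$

Let $\nu$ be the first $k$ with $d_{kT}\le d_*$. Sum this inequality over the windows before $\min(\nu,k)$. Since $0\le F\le n/4$, we obtain $\mathrm E\{\min(\nu,k)\}\le n/\varepsilon$ for every $k$. Hence

$$\mathrm E\{\tau\}\le T\,\mathrm E\{\nu\}\le nT/\varepsilon=10^{10}nT^4\gamma^{-2}.$$

This proves the first part of (8). By Markov's inequality, $\mathrm P(\tau>2\bar\tau)\le1/2$ from every initial matrix. The sequence $W_t$ is a homogeneous Markov chain, so the second part follows by iteration.

For small $c$, we have $\eta+2n\gamma\le\rho^{-3/2}/20$ and $\gamma<1/(2\rho)$. Lemma 1 therefore applies inductively at all $t\ge\tau$. It shows that Rule A is never triggered again, that $d_t\le d_*$, and that (9) holds. ∎

### B. Finite Samples

In practice, one sample is centered, whitened, and reused at every step. This case is covered by the map $\mathcal E$.

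*Corollary 1:* Suppose that $\mathrm E\{s_j^8\}\le\mu_8$ for all $j$. Let Assumption 1 hold and let $0<\alpha<1$. Run the perturbed algorithm on $M$ independent observations, using empirical centering, whitening, and averages. There is a constant $C(\mu_8)$ such that, if

$$M\ge\frac{C(\mu_8)\,n^4}{\alpha\,\kappa_{\max}^2\,\eta^2},$$

then the following holds with probability at least $1-\alpha$ over the sample. The conclusions of Theorem 1 hold for every $W_0$, with a sample-dependent orthogonal matrix $\hat B$ in place of $B$. The matrix taking the centered sources to the outputs at step $t$ is within $d_t+\eta$ of a signed permutation matrix.

*Proof:* Implicit constants below depend only on $\mu_8$. For each of the $n^4$ index quadruples and each of the 15 nonempty subsets of its positions, consider the error in the sample mean of the corresponding product of sources. Let $\Xi$ be the sum of the squares of these errors. Then $\mathrm E\{\Xi\}\le15\mu_8n^4/M$. So, with probability at least $1-\alpha$,

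$$\Xi\le15\mu_8n^4/(\alpha M).$$

On this event, a large $C(\mu_8)$ makes $\sqrt\Xi/(\kappa_{\max}\eta)$ as small as we wish. Note that $\kappa_{\max}=O(1)$.

Let $\mathcal K$ and $\tilde{\mathcal K}$ be the true and the sample fourth-order cumulant tensors of $s$, and let $\Sigma$ be its sample covariance. Cumulants are fixed polynomials in the moments, and each moment of order at most two occurs at least $n^2$ times in $\Xi$. Therefore

$$\|\tilde{\mathcal K}-\mathcal K\|=O(\sqrt\Xi),\qquad \|\Sigma-I\|=O(\sqrt\Xi/n).$$

The whitened data have the form $\hat B\hat s$, where $\hat B$ is orthogonal and $\hat s=\Sigma^{-1/2}(s-\bar s)$, with $\bar s$ the sample mean. The sample cumulant tensor of $\hat s$ is $\hat{\mathcal K}=(\Sigma^{-1/2})^{\otimes4}\tilde{\mathcal K}$. Since $\|\mathcal K\|\le\sqrt n\,\kappa_{\max}$, we get $\|\hat{\mathcal K}-\mathcal K\|=O(\sqrt\Xi)$. We may thus assume

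$$\|\hat{\mathcal K}-\mathcal K\|\le\kappa_{\max}\eta/3,\qquad \|\Sigma^{-1/2}-I\|\le\eta.$$

Let $u_i^T$ be the rows of $W\hat B$. The $i$th row of the empirical update (2), multiplied by $\hat B$, is $\hat{\mathcal K}(\cdot,u_i,u_i,u_i)$. So the algorithm has the form (4), and $\mathcal E(W)\hat B$ has rows

$$\kappa_{\max}^{-1}(\hat{\mathcal K}-\mathcal K)(\cdot,u_i,u_i,u_i).$$

The tensors $u_i^{\otimes3}$ are orthonormal, and $\|u^{\otimes3}-v^{\otimes3}\|\le3\|u-v\|$ for unit vectors. These facts give the two bounds in (5), so Theorem 1 applies. The outputs are $W_t\hat B\Sigma^{-1/2}(s-\bar s)$, which gives the last claim. ∎

## VI. Conclusion

Oja and Yuan [13] showed that symmetrical orthogonalization preserves the local speed of FastICA. For the kurtosis nonlinearity, we have shown that under small perturbations its global cost is at most polynomial. This holds for every number of sources, every pattern of signs, and every initial matrix, and also for a fixed sample of polynomial size. The signs can be removed by an alternating change of coordinates, after which a single potential function measures progress. Nearly singular steps increase this function in expectation. Well-conditioned stalls end within $O(\log(1/\sigma))$ steps with high probability, because their instability does not weaken with the dimension.

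The exponents have not been optimized, and the bounds are far larger than the iteration counts and sample sizes seen in practice. The proof does not bound the time taken by the unperturbed iteration from a random start, and it does not cover nonlinearities such as $\tanh$. Whether a number of steps polylogarithmic in $n$ suffices is also left open.

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *J. Mach. Learn. Res.*, vol. 15, pp. 2773–2832, 2014.

[2] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, vol. 81, pp. 89–96, 1981.

[3] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[4] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (online post), Dec. 2024, modified Jul. 2026.

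[5] C. Criscitiello and N. Boumal, "Efficiently escaping saddle points on manifolds," in *Adv. Neural Inf. Process. Syst.*, 2019.

[6] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *Adv. Neural Inf. Process. Syst.*, 2017.

[7] A. T. Erdogan, "On the convergence of ICA algorithms with symmetric orthogonalization," *IEEE Trans. Signal Process.*, vol. 57, no. 6, 2009.

[8] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points: Online stochastic gradient for tensor decomposition," in *Proc. Conf. Learn. Theory*, 2015.

[9] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Comput.*, vol. 9, no. 7, pp. 1483–1492, 1997.

[10] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. Int. Conf. Mach. Learn.*, 2017.

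[11] C. Jin, P. Netrapalli, and M. I. Jordan, "Accelerated gradient descent escapes saddle points faster than gradient descent," in *Proc. Conf. Learn. Theory*, 2018.

[12] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[13] E. Oja and Z. Yuan, "The FastICA algorithm revisited: Convergence analysis," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1370–1381, 2006.

[14] P. A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Trans. Neural Netw.*, vol. 14, no. 4, pp. 943–949, 2003.

[15] H. Shen, M. Kleinsteuber, and K. Hüper, "Local convergence analysis of FastICA and related algorithms," *IEEE Trans. Neural Netw.*, vol. 19, no. 6, 2008.

[16] P. Tichavský, Z. Koldovský, and E. Oja, "Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis," *IEEE Trans. Signal Process.*, vol. 54, no. 4, pp. 1189–1203, 2006.

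[17] T. Wei, "A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1408.0145.

[18] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, vol. 21, no. 165, pp. 1–68, 2020.
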